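# Learning from an Attacker Who Has No Reason to Lie

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn a defender's optimal commitment in a Stackelberg security game can be defeated by an attacker who fakes his best responses. The known incentive-compatible remedies need a finite list of attacker types. We remove this requirement and determine the cost. We give a deterministic learning algorithm against which honest best responses are exactly optimal, whatever the attacker's payoffs and however patient he is. Its limit is the only incentive-compatible policy that depends on the learned coverage alone. This policy is within a constant factor of every incentive-compatible policy whenever the maximin coverage is spread out. With $n$ identical targets and one resource, it secures a $1/(1+\sqrt n)$ fraction of the full-information utility, and for large $n$ no incentive-compatible policy exceeds $1.14/\sqrt n$. Spare resources help greatly. With $m$ resources, the best guaranteed fraction of the full-information utility for $k<m$ resources is exactly $(1-k/m)/(1+\ln(U/L))$, where $[L,U]$ is the range of utilities at which the defender competes.

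## 1 Introduction

A defender in a Stackelberg security game (SSG) spreads a few resources over many targets, and the best way to do so depends on payoffs that only the attacker knows. Several algorithms recover her optimal commitment from the attacker's responses to trial strategies [4, 14, 17]. Gan, Guo, Tran-Thanh, An and Wooldridge [7] showed that a strategic attacker defeats them: he does best by imitating a type that sends the defender back to her maximin strategy.

Their remedy is for the defender to commit to a *policy* that maps the learned type to an outcome. They judge a policy by its *efficiency* (EoP), the worst-case fraction of the full-information utility that it secures. For a known finite set of types, they compute an optimal deterministic policy and find that it is also incentive compatible (IC). For an infinite or unknown set, they propose a randomized heuristic, the quantal response (QR) policy, with no guarantee on incentives or utility.

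Can a defender who knows nothing about the attacker's payoffs learn from him, and profit from what she learns, without giving him a reason to lie? We show that she can, and we determine by how much.

(i) We give the *ratchet algorithm*, which raises a target's coverage by a fixed step whenever that target is attacked. Honest responses to it are optimal among all attacker strategies, imitative or not, under every discount factor (Theorem 4).

(ii) The algorithm converges to the *proportional policy*, which is the only IC way to post-process the learned coverage (Theorem 6).

(iii) We prove matching limits for all IC policies, and hence for all manipulation-proof algorithms. Let $m$ be the number of resources and $H$ the ratio of the defender's largest reward to her maximin utility. In every game with a spread-out maximin strategy, the best EoP is $\Theta(1/\min\{H,\sqrt{mH}\})$ (Theorem 7). For identical targets and one resource, we locate it within 14% (Theorem 8). As a consequence, IC can cost a factor of order $\sqrt n/\log n$ once policies may randomize, even with only $n^2$ types. For deterministic policies it costs nothing [7].

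(iv) We find the exact value of spare resources to a manipulation-proof defender, and the ratchet algorithm attains it (Theorem 10).

**Additional Related Work.** Randomized policies were introduced in [8], where an optimal IC one is computed for a finite type set with a prior. Optimal deception is studied further in [3, 16], and [1] gives limits on learning from a strategic opponent. Haghtalab et al. [10] learn SSGs against an attacker with discount factor $\gamma$ by inducing approximate best responses. Their regret bound grows linearly in $1/(1-\gamma)$, so it does not cover a fully patient attacker. Arunachaleswaran et al. [2] compute algorithms against a patient opponent with finitely many types, without requiring honest responses. We borrow their view of a commitment as a convex *menu*.

Several other ingredients are known. The ratchet is an online analogue of the water-filling procedure ORIGAMI [12], and its incentive proof is the greedy argument for bandits with decreasing rewards [11]. The proportional policy acts as a quadratic scoring rule [5]. We use the convexity argument of Myerson [15] and the logarithmic price distribution from pricing without a prior [6]. That truthfulness can be restrictive when reports are constrained goes back to Green and Laffont [9].

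## 2 SSG Preliminaries

There are targets $T=\{1,\dots,n\}$ and $m$ resources, with $1\le m<n$. With $k>0$ resources, the defender can play any coverage in $\mathcal C_k=\{\mathbf c\in[0,1]^n:\sum_i c_i\le k\}$. If the attacked target $i$ has coverage $c$, the defender and the attacker receive
$$u^{\mathrm d}(c,i)=c\,r_i^{\mathrm d}+(1-c)\,p_i^{\mathrm d},\qquad u_\theta(c,i)=r_i-w_ic .$$
As in [7], we take $0\le p^{\mathrm d}_i<r^{\mathrm d}_i$. The attacker's *type* $\theta$ consists of arbitrary rewards $r_i\in\mathbb R$ and *stakes* $w_i>0$ (reward minus penalty). All types are possible unless we say otherwise.

Let $\hat u_k(\theta)$ be the defender's utility in a strong Stackelberg equilibrium (SSE). This is the maximum of $u^{\mathrm d}(c_i,i)$ over $\mathbf c\in\mathcal C_k$ and best responses $i$ of $\theta$ to $\mathbf c$. Define
$$v_k=\min_{\mathbf c\in\mathcal C_k}\max_i u_\theta(c_i,i),\qquad x^k_i=\max\{0,r_i-v_k\}/w_i .$$
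We drop the index when $k=m$. The following facts are standard [10, 12, 13].

**Lemma 1.** *We have $\mathbf x^k\in\mathcal C_k$, and $\sum_i x_i^k=k$ unless some $x^k_j=1$. Target $i$ is a best response to some coverage in $\mathcal C_k$ with $i$-th entry $c$ if and only if $r_i\ge v_k$ and $0\le c\le x_i^k$. Hence $\hat u_k(\theta)=\max\{u^{\mathrm d}(x^k_i,i):r_i\ge v_k\}$.*

*Proof.* Any minimizer in the definition of $v_k$ dominates $\mathbf x^k$, so $\mathbf x^k$ is feasible and is itself a minimizer. If its sum were below $k$ and all its entries below 1, raising every entry would improve on $v_k$. A best response yields at least $v_k$, which gives the stated condition. For the converse, replace the $i$-th entry of $\mathbf x^k$ by $c$. ∎

If the least coverage that holds the attacker to some level is feasible and sums to exactly $m$, then that level is $v$. In particular, take $\mathbf x\in[0,1]^n$ with sum $m$ and any stakes $\mathbf w$. Let $\theta(\mathbf x,\mathbf w)$ be the type with utility $w_i(x_i-c)$ where $x_i>0$ and $-w_i(1+c)$ elsewhere. This type has $v=0$, and its vector in Lemma 1 is the given $\mathbf x$.

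**Policies.** An *outcome* for a reported type is a coverage together with a best response of that type. A *policy* $\pi$ maps each report to a distribution over its outcomes. The policy is *pure* if it never randomizes.

Only the *lottery* $(\mathbf q,\mathbf y)$ of a distribution matters. Here $q_i$ is the probability that $i$ is attacked, and $y_i$ is the probability that $i$ is attacked and covered. The attacker's utility is $\sum_i(r_iq_i-w_iy_i)$. By Lemma 1, the lotteries available for a report are exactly those in which $\mathbf q$ is a probability vector and
$$0\le y_i\le x_iq_i\ \text{ for all } i,\qquad q_i=0\ \text{ whenever } r_i<v. \tag{1}$$

A policy is *IC* if $u_\theta(\pi(\theta))\ge u_\theta(\pi(\beta))$ for all types $\theta,\beta$. We evaluate IC policies at the truthful report, so
$$\operatorname{EoP}(\pi)=\inf_\theta\ u^{\mathrm d}(\pi(\theta))/\hat u(\theta).$$

**Learning Algorithms.** In each of $N$ rounds, an algorithm chooses a coverage based on the history, possibly at random. The attacker knows the algorithm, sees the coverage, and attacks a target, which the defender observes. His strategy is *honest* if it plays a best response in every round.

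**Definition 2.** An algorithm is *manipulation-proof* if, for every type, some honest strategy maximizes the attacker's expected total utility over all strategies.

Fix such a strategy for each type. The outcome of a uniformly random round then defines an IC policy, because any type can copy any other type's strategy. Thus every limit on IC policies also limits the average utility of manipulation-proof algorithms.

The same holds asymptotically if each type can gain only $o(N)$ by deviating. The sets (1) are compact, so the induced policies have a cluster point in the product topology. This cluster point is IC, and on each type it gives the defender at least the limit inferior of her average utility.

## 3 Learning without Manipulation — The Ratchet

We start with the two-target game that [7] uses to illustrate manipulation.

**Example 3.** There is one resource, and the attacker's utilities are $3(1-c)$ at $A$ and $1-c$ at $B$. Over four rounds, the defender starts from zero coverage and adds $1/4$ to a target each time it is attacked. An honest attacker chooses $A,A,A,B$ and earns $3+2.25+1.5+1=7.75$. The defender ends at $(3/4,1/4)$, the SSE coverage. If the attacker imitates the zero-sum type, he attacks each target twice and earns only $7$.

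Algorithm 1 generalizes this rule. It also accepts an optional list of utility levels, which we use in Section 5. Let $h_i(z)$ be the least $c\in[0,1]$ with $u^{\mathrm d}(c,i)\ge z$, or $\infty$ if there is none.

> **Algorithm 1 (Ratchet).** The parameters are levels $z_1\le\dots\le z_S$, where $S\ge0$ and $z_{S+1}=\infty$. Start with $s=1$ and $a_i=0$ for all $i$. In each round:
>
> 1. Let $\ell_i=\min\{1,ma_i/N\}$ and play $c_i=\min\{\ell_i,h_i(z_s)\}$ for every $i$.
> 2. Observe the attacked target $i$. If $h_i(z_s)\le\ell_i$, increase $s$ by one. Otherwise increase $a_i$ by one.

The coverage is feasible because $\sum_i a_i\le N$.

**Theorem 4.** *For every type, every honest strategy against Algorithm 1 maximizes the attacker's total utility under every nonincreasing sequence of nonnegative discount weights. If $S=0$, honest play ends with $x_i-mn/N\le\ell_i\le x_i+m/N$ for all $i$.*

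*Proof.* Form $n+1$ nonincreasing lists. List $i\in T$ has the terms $u_\theta(\min\{1,mj/N\},i)$ for $j=0,1,\dots$. List $0$ has the terms $\max\{u_\theta(h_i(z_s),i):h_i(z_s)<\infty\}$ for $s=1,\dots,S+1$, with $\max\emptyset=-\infty$.

Each round removes the first remaining term, the *head*, from one list and pays the attacker at most that term. So no strategy earns more in $\tau$ rounds than the sum of the $\tau$ largest terms.

The best-response utility in a round equals the largest head. An honest attacker therefore earns, and removes, a largest remaining term in every round. He attains the bound for all $\tau$ at once, and summation by parts gives the first claim.

Now let $S=0$. By Lemma 1, every attack on $i$ occurs at coverage at most $x_i$, so $\ell_i\le x_i+m/N$. Suppose that $\ell_i<x_i$ at the end. Then $i$ always offered more than $v$, so every attack on any target $j$ occurred at coverage below $x_j$. Hence $a_j\le Nx_j/m+1$ for all $j$, and $a_i=N-\sum_{j\ne i}a_j\ge Nx_i/m-n$. ∎

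Suppose that $S=0$, $\sum_ix_i=m$ and $N$ is large. Then target $i$ draws about a fraction $x_i/m$ of the attacks while its coverage climbs evenly from $0$ to $x_i$. This gives a policy.

**Definition 5 (Proportional policy).** Given a report with vector $\mathbf x$, the policy $\pi^{\mathrm{pr}}$ induces an attack on each target $i$ with probability $x_i/m$, at coverage $x_i/2$. Any remaining probability goes to a target $j$ with $x_j=1$, at coverage 1.

Call a type *generic* if $x_i<1$ and $r_i\ne v$ for all $i$. By Lemma 1, $\mathbf x$ is then the unique SSE coverage, which is what the learning algorithms are designed to find.

**Theorem 6.** *The proportional policy is IC. Conversely, let $n\ge m+2$, and let $\pi$ be an IC policy whose lottery on generic types depends only on the SSE coverage. Then $\pi$ and $\pi^{\mathrm{pr}}$ have the same lottery on every generic type.*

*Proof of the first statement.* Let the true type have vector $\mathbf x$, and let the report $\beta$ have vector $\mathbf x'$. Since $r_i-v\le w_ix_i$ and $u_\theta(1,j)\le v$ for all $i$ and $j$,
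$$u_\theta(\pi^{\mathrm{pr}}(\beta))-v\le\sum_i\frac{w_ix_i'}m\Big(x_i-\frac{x'_i}2\Big)=\sum_i\frac{w_i}{2m}\big(x_i^2-(x_i-x_i')^2\big).$$
Equality holds for $\beta=\theta$, which also maximizes the right-hand side. ∎

The converse and all other omitted proofs are in the appendix. On generic types the QR policy of [7] depends only on the SSE coverage, so for $n\ge m+2$ no choice of its parameter makes it IC.

## 4 The Price of Incentive Compatibility

A policy could also use the reported stakes and the defender's own payoffs. We show that this gains only a constant factor.

Let $\bar{\mathbf c}$ be the defender's maximin strategy and $\bar u$ her maximin utility. Suppose that $\bar{\mathbf c}$ is *fully mixed*, meaning that $0<\bar c_i<1$ for all $i$. Then $\sum_i\bar c_i=m$ and $u^{\mathrm d}(\bar c_i,i)=\bar u$ for all $i$, since otherwise coverage could be added or moved to raise the minimum. Put
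$$H=\max_i r_i^{\mathrm d}/\bar u,\qquad \Phi=\min\{H,\sqrt{mH}\}.$$

**Theorem 7.** *Suppose that $\bar{\mathbf c}$ is fully mixed.*

*(i) $\operatorname{EoP}(\pi^{\mathrm{pr}})\ge 3/(16\Phi)$.*

*(ii) If $\bar c_i\le\frac1{12}\min\{1,\sqrt{m/H}\}$ for all $i$, there is a set of at most $n^2$ types on which every IC policy has EoP at most $15/\Phi$. These types have rewards in $[-1,1]$, and the bound persists if IC is relaxed by an additive $1/(500n^2)$.*

*Proof sketch of (ii).* The hard attacker has high stakes at many targets and a tiny stake at the target where the defender most wants to catch him. Suppose that the policy often steers him there. It must then also be willing to steer a similar attacker to other low-stake targets, at low coverage. A third attacker, whose stakes at those targets are high, would profit from copying that report. ∎

Playing $\bar{\mathbf c}$ without learning already has EoP at least $1/H$. So IC learning improves this guarantee by a factor of order $\sqrt{H/m}$ when $m<H$, and by at most a constant otherwise.

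We can be much more precise in the *uniform game*, where $m=1$ and $u^{\mathrm d}(c,i)=c$ for all $i$. Here the defender's utility is the probability of catching the attacker.

**Theorem 8.** *In the uniform game, $\operatorname{EoP}(\pi^{\mathrm{pr}})\ge1/(1+\sqrt n)$. Every IC policy has EoP at most $(\kappa+o(1))/\sqrt n$, where $\kappa=\sqrt{2\zeta(2)-2}<1.14$.*

The next proposition places this rate between its two natural comparisons.

**Proposition 9.** *In the uniform game, every pure IC policy has EoP at most $1/(n-1)$. Without IC, there is a policy under which every report that $\theta$ weakly prefers to the truth gives the defender $\Omega(1/\log n)\cdot\hat u(\theta)$.*

The second guarantee survives restriction to any set of types, and Theorem 7(ii) applies to the uniform game when $n\ge144$. Thus IC costs a factor $\Omega(\sqrt n/\log n)$ on a set of at most $n^2$ types.

The structure of SSGs is essential to the positive results. Against a follower with an arbitrary payoff matrix, no IC policy in this game exceeds $1/n$ (Appendix E).

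## 5 Learning with Spare Resources

We now compare a defender who has $m$ resources with a fully informed one who has $k<m$.

Fix $0<L\le U$ and let $\Lambda=1+\ln(U/L)$. Call a policy or algorithm *$\alpha$-competitive* if it gives the defender average utility at least $\alpha\min\{\hat u_k(\theta),U\}$ against every honest type with $\hat u_k(\theta)\ge L$. If $L$ is the maximin utility for $k$ resources and $U=\max_ir^{\mathrm d}_i$, this means utility at least $\alpha\,\hat u_k(\theta)$ against every type. As in an SSE, ties between best responses are broken in the defender's favor.

**Theorem 10.** *Let $0<k<m$ and $\alpha^*=(1-k/m)/\Lambda$.*

*(i) In every SSG, Algorithm 1 with suitable levels is $\big(\alpha^*-(n+2)/N\big)$-competitive.*

*(ii) For all $m,k,L,U$ and every $\alpha>\alpha^*$, there is an SSG in which no IC policy is $\alpha$-competitive.*

*Proof of (i).* Let $S=\lfloor(1-k/m)N\rfloor-n$. We may assume $S\ge1$, since the claim is trivial otherwise. Set $z_s=Z(s/S)$, where $Z(t)=L\max\{1,e^{\Lambda t-1}\}$. Fix a type and let $b=\min\{\hat u_k(\theta),U\}\ge L$.

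While $z_s\le b$, the target $i$ attaining $\hat u_k(\theta)$ in Lemma 1 has $h_i(z_s)\le x_i^k$. So the head of list $0$ is at least $v_k$.

If this head is a largest head, the target $i$ attaining it is a best response with $h_i(z_s)\le\ell_i$. It gives the defender at least $z_s$, whereas any target $j$ with $\ell_j<h_j(z_s)$ gives her less. By the tie-breaking rule, $s$ increases.

Consequently, in any round where $z_s\le b$ and $s$ does not increase, the attacker earns more than $v_k$. He then attacks a target $j$ with $\ell_j<x_j^k$, and $a_j$ increases. There are at most $\sum_j(Nx_j^k/m+1)\le N-S$ such rounds. Hence every level $z_s\le b$ is used, and it earns the defender at least $z_s$.

Let $\tau=(1+\ln(b/L))/\Lambda$. Then $Z(\tau)=b$ and $\int_0^\tau Z=b/\Lambda$. The defender's total utility is at least
$$\sum_{s\le S\tau}Z(s/S)\ \ge\ S\int_0^{\lfloor S\tau\rfloor/S}Z\ \ge\ Sb/\Lambda-b .$$
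Dividing by $N$ gives the claim. ∎

In the uniform game, a second resource therefore raises the guaranteed fraction of the one-resource SSE utility from about $1/\sqrt n$ to $1/(2+2\ln n)$ as $N\to\infty$. By Theorem 4, the algorithm remains exactly manipulation-proof.

## 6 Conclusion

A defender needs neither a list of types nor an impatient attacker to learn without being manipulated. One algorithm is optimal up to a constant factor when the maximin coverage is spread out, and it attains the exact worst-case trade-off when she has spare resources. We have not determined the leading constant in Theorem 8, which lies between 1 and 1.14. Our hard types have very unequal stakes, so better guarantees may be possible when the stakes are known to be comparable. Games with scheduling constraints also remain open.

## References

[1] N. Ananthakrishnan, N. Haghtalab, C. Podimata, K. Yang. Is knowledge power? On the (im)possibility of learning from strategic interactions. arXiv:2408.08272.

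[2] E. R. Arunachaleswaran, N. Collina, J. Schneider. Learning to play against unknown opponents. arXiv:2412.18297.

[3] G. Birmpas, J. Gan, A. Hollender, F. J. Marmolejo-Cossío, N. Rajgopal, A. A. Voudouris. Optimally deceiving a learning leader in Stackelberg games. *NeurIPS*, 2020.

[4] A. Blum, N. Haghtalab, A. D. Procaccia. Learning optimal commitment to overcome insecurity. *NIPS*, 2014.

[5] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78, 1950.

[6] S. S. Eren, C. Maglaras. Monopoly pricing with limited demand information. *Journal of Revenue and Pricing Management* 9, 2010.

[7] J. Gan, Q. Guo, L. Tran-Thanh, B. An, M. Wooldridge. Manipulating a learning defender and ways to counteract. *NeurIPS*, 2019. arXiv:1905.11759.

[8] J. Gan, H. Xu, Q. Guo, L. Tran-Thanh, Z. Rabinovich, M. Wooldridge. Imitative follower deception in Stackelberg games. *EC*, 2019.

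[9] J. R. Green, J.-J. Laffont. Partially verifiable information and mechanism design. *Review of Economic Studies* 53, 1986.

[10] N. Haghtalab, T. Lykouris, S. Nietert, A. Wei. Learning in Stackelberg games with non-myopic agents. *EC*, 2022.

[11] H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.

[12] C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez, M. Tambe. Computing optimal randomized resource allocations for massive security games. *AAMAS*, 2009.

[13] D. Korzhyk, Z. Yin, C. Kiekintveld, V. Conitzer, M. Tambe. Stackelberg vs. Nash in security games: An extended investigation of interchangeability, equivalence, and uniqueness. *JAIR* 41, 2011.

[14] J. Letchford, V. Conitzer, K. Munagala. Learning and approximating the optimal strategy to commit to. *SAGT*, 2009.

[15] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.

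[16] T. H. Nguyen, H. Xu. Imitative attacker deception in Stackelberg security games. *IJCAI*, 2019.

[17] B. Peng, W. Shen, P. Tang, S. Zuo. Learning optimal strategies to commit to. *AAAI*, 2019.

# Appendix

Throughout, $q(B)=\sum_{i\in B}q_i$ and $y(B)=\sum_{i\in B}y_i$.

## A Uniqueness of the Proportional Policy

*Proof of the converse in Theorem 6.* Let $X=\{\mathbf x\in[0,1)^n:\sum_ix_i=m\}$. For $\mathbf x\in X$, all the types $\theta(\mathbf x,\mathbf w)$ are generic, so they share one lottery $(\mathbf q(\mathbf x),\mathbf y(\mathbf x))$. Define the finite convex functions
$$g_i(t)=\sup_{\mathbf x'\in X}\big(t\,q_i(\mathbf x')-y_i(\mathbf x')\big).$$
Since $n\ge m+2$, for each $i$ there is a point of $X$ whose only zero entry is the $i$-th. At that point $q_i=y_i=0$ by (1), so $g_i(0)=0$.

Suppose that $x_i>0$. In the IC constraints of $\theta(\mathbf x,\mathbf w)$, let all stakes except $w_i$ tend to zero. This gives
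$$x_iq_i(\mathbf x)-y_i(\mathbf x)=g_i(x_i),\tag{2}$$
so $q_i(\mathbf x)$ is a subgradient of $g_i$ at $x_i$. Hence $\sum_ig_i'(x_i)=1$ almost everywhere on the relative interior $X^\circ$ of $X$.

Differentiating along $\mathbf e_i-\mathbf e_j$, in the sense of distributions, gives $g_i''(x_i)=g_j''(x_j)$ on $X^\circ$. Since $n\ge3$, the variables $x_i$ and $x_j$ are independent local coordinates, so both sides are locally constant. The set $X^\circ$ is connected and projects onto $(0,1)$ in each coordinate. Therefore $g_i'(t)=at+b_i$ on $(0,1)$, with a common slope $a$.

It follows that $q_i(\mathbf x)=ax_i+b_i$ whenever $x_i>0$. Compare the identity $\sum_iq_i=1$ at a point of $X^\circ$ and at a point whose only zero entry is the $j$-th. This gives $b_j=0$ for every $j$, and then $a=1/m$. So $g_i(t)=t^2/(2m)$ on $[0,1)$, and (2) gives $y_i=x_i^2/(2m)$. ∎

## B Proof of Theorem 7

**Part (i).** Let $W$ be the defender's utility under $\pi^{\mathrm{pr}}(\theta)$, and let $\sigma=\sum_ix_i/m\le1$. Because her payoffs are nonnegative,
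$$u^{\mathrm d}(x_i/2,i)\ge\tfrac12u^{\mathrm d}(x_i,i)\ge\tfrac12\bar u\min\{1,x_i/\bar c_i\}.$$
Also, $x_i\min\{1,x_i/\bar c_i\}\ge x_i-\bar c_i/4$, and a fully covered target gives her at least $\bar u$. Therefore
$$W\ge\tfrac12\bar u\,(\sigma-\tfrac14)+(1-\sigma)\bar u\ge\tfrac38\bar u .$$
Since $\hat u(\theta)\le H\bar u$, we get $W/\hat u(\theta)\ge3/(8H)$.

Let $i$ attain $\hat u(\theta)$ in Lemma 1. If $x_i\ge\sqrt{m/H}$, target $i$ alone gives $W/\hat u(\theta)\ge x_i/(2m)\ge1/(2\sqrt{mH})$. Otherwise
$$\hat u(\theta)\le p_i^{\mathrm d}+x_ir_i^{\mathrm d}\le(1+\sqrt{mH})\,\bar u\le2\sqrt{mH}\,\bar u,$$
so $W/\hat u(\theta)\ge3/(16\sqrt{mH})$. This proves (i).

**Part (ii).** Let $K=\lceil2mH/\Phi\rceil$ and $a=m/K$. Since $mH/\Phi\ge\max\{m,\Phi\}$, we have $K\ge2\max\{m,\Phi\}$ and $\Phi/(3H)\le a\le1/2$. The hypothesis says that $\bar c_i\le\Phi/(12H)$, so $\bar c_i\le a/4$.

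*The groups.* Let $o$ be a target with the largest defender reward. From the other targets, greedily form disjoint groups $G_1,\dots,G_{K+1}$, each with total maximin coverage in $[a/4,a/2]$. This is possible because, after at most $K$ groups, at least $Ka-a/4-Ka/2\ge a/4$ remains.

Within each group, rescale $\bar{\mathbf c}$ to a vector $\boldsymbol\xi$ with sum $a$. Then $\xi_i\le\min\{a,4\bar c_i\}$, so $u^{\mathrm d}(\xi_i,i)\le4\bar u$ for every grouped target. Put $\xi_o=a$, and write $G_A=\bigcup_{l\in A}G_l$.

*The types.* Let $\delta=1/(10K)$, $\varepsilon=1/(1000K^2)$ and $\mu=(1+(K-1)\delta)/2<0.55$. For all sets $A,D\subseteq\{1,\dots,K+1\}$ with $|A|=K-1$ and $|D|=K$, define the following types by their utilities at coverage $c$.

| Type | High stakes | Low stakes | Elsewhere |
|---|---|---|---|
| $\alpha_A$ | $1-c/\xi_i$ on $G_A$ | $\varepsilon(1-c/a)$ at $o$ | $-\varepsilon(1+c)/2$ |
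| $\beta_A$ | $1-c/\xi_i$ on $G_A$ | $\delta+\varepsilon(\mu-c/\xi_i)$ on the other two groups | $\delta-\varepsilon(1+c)/2$ |
| $\gamma_D$ | $1-c/\xi_i$ on $G_D$ | none | $-\varepsilon(1+c)/2$ |

There are $(K+1)^2\le n^2$ types. The types $\alpha_A$ and $\gamma_D$ have $v=0$, with $\mathbf x=\boldsymbol\xi$ on $G_A\cup\{o\}$ and on $G_D$ respectively. The type $\beta_A$ has $v=\delta$, with $\mathbf x=(1-\delta)\boldsymbol\xi$ on $G_A$ and $\mathbf x=\mu\boldsymbol\xi$ on the other two groups. In each case these entries sum to $Ka=m$, and all other targets have $r_i<v$.

By (1), every lottery of a policy $\pi$ on these types attacks only $o$ and grouped targets, and satisfies $y_i\le\xi_iq_i$. For any set $E$ of groups, define
$$\sigma_E=\sum_{i\in G_E}(q_i-y_i/\xi_i),\qquad\rho_E=1-q(G_E).$$
On these lotteries, the utilities of $\alpha_A$, $\beta_A$ and $\gamma_D$ are within $\varepsilon$ of $\sigma_A$, $\sigma_A+\delta\rho_A$ and $\sigma_D$ respectively. Suppose that $\pi$ is IC up to $2\varepsilon$, which is at least $1/(500n^2)$. Then each IC constraint holds for these three expressions up to $4\varepsilon$.

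*The comparison.* Choose $A$ to maximize $\sigma_A(\pi(\alpha_A))$. Let $\lambda=\pi(\alpha_A)$ and $\lambda'=\pi(\beta_A)$. The two constraints between these types are
$$\sigma_A(\lambda)\ge\sigma_A(\lambda')-4\varepsilon,\qquad\sigma_A(\lambda')+\delta\rho_A(\lambda')\ge\sigma_A(\lambda)+\delta\rho_A(\lambda)-4\varepsilon .$$
They imply
$$\rho_A(\lambda)\le\rho_A(\lambda')+8\varepsilon/\delta,\qquad\sigma_A(\lambda')\ge\sigma_A(\lambda)-\delta-4\varepsilon.\tag{3}$$

Under $\lambda'$, some group $l\notin A$ is attacked with probability at least $\rho_A(\lambda')/2$, and $y_i\le\mu\xi_iq_i$ on that group. Let $D=A\cup\{l\}$ and $\lambda''=\pi(\gamma_D)$. Since $\gamma_D$ can report $\beta_A$,
$$\sigma_D(\lambda'')\ge\sigma_A(\lambda')+\tfrac{1-\mu}2\rho_A(\lambda')-4\varepsilon.\tag{4}$$

Under $\lambda''$, some group in $D$ is attacked with probability at most $1/K$. Remove it from $D$ to obtain $A'$. The type $\alpha_{A'}$ can report $\gamma_D$, so by the choice of $A$,
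$$\sigma_A(\lambda)\ge\sigma_{A'}(\pi(\alpha_{A'}))\ge\sigma_D(\lambda'')-1/K-4\varepsilon.\tag{5}$$

Combining (3)–(5) gives
$$\tfrac{1-\mu}2\rho_A(\lambda')\le1/K+\delta+12\varepsilon\le1.106/K.$$
Hence $\rho_A(\lambda')\le4.92/K$, and $\rho_A(\lambda)\le5/K$ by (3).

Against $\alpha_A$, the defender therefore gets at most $4\bar u+(5/K)\,u^{\mathrm d}(a,o)$, while $\hat u(\alpha_A)\ge u^{\mathrm d}(a,o)\ge aH\bar u$. The ratio is at most $4/(aH)+5/K\le15/\Phi$. ∎

The first inequality in (3) also holds when $\lambda$ is the lottery of any other optimal report of $\alpha_A$. So the bound on this type set still holds if ties between reports favor the defender, as they do in [7].

## C Sharp Bounds via Menus

Let $V\subseteq T$. For $\mathbf x\in[0,1]^V$ and positive stakes $\mathbf w$ on $V$, define
$$u_{\mathbf x,\mathbf w}(\mathbf q,\mathbf y)=\sum_{i:\,x_i>0}w_i(x_iq_i-y_i)-\sum_{i:\,x_i=0}w_i(q_i+y_i).$$
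Say that $(\mathbf q,\mathbf y)$ *fits* $\mathbf x$ if $y_i\le x_iq_i$ for all $i$, and $q_i=0$ whenever $x_i=0$.

For $b>0$, a *$(b,\rho)$-menu on $V$* is a nonempty compact convex set $M\subseteq\mathbb R^V\times\mathbb R^V$ with two properties:

- Every point satisfies $\mathbf 0\le\mathbf y\le\mathbf q$ and $q(V)=\rho$.
- For every $\mathbf x$ with sum $b$ and every $\mathbf w$, some maximizer of $u_{\mathbf x,\mathbf w}$ over $M$ fits $\mathbf x$.

The closed convex hull of the lotteries of an IC policy is an $(m,1)$-menu on $T$, because $\pi(\theta(\mathbf x,\mathbf w))$ is such a maximizer.

Suppose that some targets have identical defender payoffs. Averaging the policy over all relabelings of these targets preserves IC and every utility guarantee considered here. So we may assume that its menu is *symmetric* in these targets, that is, invariant under their permutations.

The first lemma says that once the attacker has optimized over his high-stake targets, what remains is again a menu.

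**Lemma 11.** *Let $M$ be a $(b,\rho)$-menu on $V$, let $\emptyset\ne B\subsetneq V$, and let $g(t)=\max_M(t\,q(B)-y(B))$. Suppose that $g$ is differentiable at $t\in(0,1]$ and $t|B|<b$. Let $F$ be the set of maximizers at $t$, and let $M'$ be the set of their restrictions to $V\setminus B$.*

*(i) On $F$, we have $q(B)=g'(t)$ and $y(B)=tg'(t)-g(t)$.*

*(ii) Given $(\mathbf x',\mathbf w')$ on $V\setminus B$, extend $(\mathbf x',\varepsilon\mathbf w')$ to $V$ by $x_i=t$ and $w_i=1$ on $B$. As $\varepsilon\to0$, every accumulation point of maximizers over $M$ of the extended utility lies in $F$ and restricts to a maximizer of $u_{\mathbf x',\mathbf w'}$ over $M'$.*

*(iii) $M'$ is a $(b-t|B|,\ \rho-g'(t))$-menu.*

*Proof.* At any point of $F$, the value $q(B)$ is a subgradient of the convex function $g$ at $t$. This gives (i).

The extended utility is $f+\varepsilon u'$, where $f=t\,q(B)-y(B)$ and $u'=u_{\mathbf x',\mathbf w'}$. If $\lambda_\varepsilon$ maximizes it and $\lambda\in F$, then
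$$0\le f(\lambda)-f(\lambda_\varepsilon)\le\varepsilon\,\big(u'(\lambda_\varepsilon)-u'(\lambda)\big).$$
So $f(\lambda_\varepsilon)\to g(t)$ and $u'(\lambda_\varepsilon)\ge u'(\lambda)$, which gives (ii).

For (iii), $M'$ is compact and convex, and its total probability is given by (i). If $\mathbf x'$ has sum $b-t|B|$, choose each $\lambda_\varepsilon$ to fit the extended vector. Fitting is a closed condition, so (ii) supplies the required maximizer. ∎

The menu $M'$ inherits any symmetry of $M$ among the remaining targets. The second lemma says that a symmetric menu must let the attacker strike many targets at about half the coverage that the defender can afford.

**Lemma 12.** *Let $M$ be a $(b,\rho)$-menu that is symmetric in $\nu$ targets, and let $J$ consist of $j\ge b$ of them. Then $M$ has a point with $q(J)=\rho$ and $y(J)\le\rho P_j\,b/j$, where*
$$P_j=\frac{j^2}{\nu^2}+j^2\sum_{l\ge j}\frac1{l^2(l+1)}.$$
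*Moreover, $P_1=\zeta(2)-1+\nu^{-2}$, and $P_j\le\frac12+\frac1j+\frac{j^2}{\nu^2}$ for $j\ge2$.*

*Proof.* Take $x_i=b/j$ and $w_i=1$ on $J$. Outside $J$, take $x_i=0$ and let $w_i\to0$. In the limit we obtain a point that fits $\mathbf x$ and maximizes $q(J)-(j/b)\,y(J)$ over $M$. It has $q(J)=\rho$ and $y(J)=Y_jb/j$ for some $Y_j\in[0,\rho]$. The maximum is $\rho-Y_j$, and by symmetry it depends only on $j$.

For $j<\nu$, take such a point for a set of size $j+1$. Averaging $q(J)-(j/b)\,y(J)$ over the $j$-element subsets of that set gives
$$\rho-Y_j\ge\frac j{j+1}\Big(\rho-\frac j{j+1}Y_{j+1}\Big),\quad\text{that is,}\quad\frac{Y_j}{j^2}\le\frac{\rho}{j^2(j+1)}+\frac{Y_{j+1}}{(j+1)^2}.$$
Summing and using $Y_\nu\le\rho$ gives $Y_j\le\rho P_j$. The two estimates follow from
$$\frac1{l^2(l+1)}=\frac1{l^2}-\frac1{l(l+1)},\qquad\sum_{l\ge j}\frac1{(l-1)l(l+1)}=\frac1{2j(j-1)}.\qquad∎$$

### C.1 Proof of Theorem 8

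In the uniform game, $\sum_ix_i=1$ and $\hat u(\theta)=a:=\max_ix_i$. The proportional policy yields $\frac12\sum_ix_i^2$, so its ratio is at least
$$\frac1{2a}\Big(a^2+\frac{(1-a)^2}{n-1}\Big)=\frac{na-2+1/a}{2(n-1)}\ge\frac1{1+\sqrt n}.$$

For the upper bound, let $\pi$ be a symmetric IC policy with menu $M$, and fix $\eta\in(0,1)$. Let $\nu=\lceil n^{3/4}\rceil$ and $j=\lfloor(1-\eta)\sqrt n/\kappa\rfloor$, and let $B$ be a set of $n-\nu$ targets. By Lemma 12, for large $n$,
$$j^2P_1\le|B|\,(1-P_j).\tag{6}$$

Define $g$ as in Lemma 11, and choose a point of differentiability $t$ between $1/(|B|+j)$ and $1/(|B|+j-1)$. Then $M'$ is a symmetric $(b,\rho)$-menu on $\nu$ targets, with $\rho=1-g'(t)$ and $(j-1)t\le b\le jt$.

Let $J$ be a set of $j$ targets outside $B$. By Lemma 12, some point of $F$ has $t\,q(J)-y(J)\ge\rho t(1-P_j)$. By the symmetry of $M$, this point satisfies $t\,q(B')-y(B')\le g(t)$ for every $B'\subseteq B\cup J$ of size $|B|$. Averaging over $B'$ gives
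$$\frac{|B|}{|B|+j}\big(g(t)+\rho t(1-P_j)\big)\le g(t),\quad\text{so}\quad\rho t(1-P_j)\le\frac{j\,g(t)}{|B|}.\tag{7}$$

Now fix $o\notin B$, and let $\mathbf x'$ put all of $b$ on $o$, with unit stakes. Extend it as in Lemma 11(ii) to a type $\theta_\varepsilon$, and take an accumulation point of $\pi(\theta_\varepsilon)$ as $\varepsilon\to0$. This point lies in $F$, so $y(B)=tg'(t)-g(t)\le t-g(t)$.

Its restriction fits $\mathbf x'$ by (1), and it maximizes $u_{\mathbf x',\mathbf w'}$ over $M'$. Compare it with the point that Lemma 12 provides for $\{o\}$. Using (7) and then (6), we get
$$y_o\le\rho bP_1\le\rho jtP_1\le g(t).$$
So the defender's utility $y(B)+y_o$ is at most $t$, while $\hat u(\theta_\varepsilon)\ge b\ge(j-1)t$. Hence $\operatorname{EoP}(\pi)\le1/(j-1)$. Since $\eta$ was arbitrary, the theorem follows. ∎

### C.2 Proof of Theorem 10(ii)

Let $\eta>0$ be small. Constants in $O(\cdot)$ depend only on $m$ and $k$. The game has a target $o$ with $u^{\mathrm d}(c,o)=Uc/\eta$, and at least $4m/\eta^2$ *ordinary* targets with $u^{\mathrm d}(c,i)=\eta Lc$. Suppose that $\pi$ is IC and $\alpha$-competitive. We may assume that its menu is symmetric in the ordinary targets.

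**Step 1: ordinary targets absorb about a $k/m$ share of the attacks.** Start from the $(m,1)$-menu of $\pi$. While the current $(b,\rho)$-menu has $b\ge m-k+3\eta$, we remove one ordinary target as described below. Each removal lowers $b$ by at least $\eta^2$, so at least $3m/\eta^2$ ordinary targets always remain.

Let $B$ consist of one remaining ordinary target, and define $g$ as in Lemma 11. Apply Lemma 12 with $j=\lceil b/\eta\rceil$, for which $P_j\le\frac12+O(\eta)$. Averaging over $J$ gives
$$g(\eta)\ge\frac{\rho\eta}j(1-P_j)\ge(1-O(\eta))\frac{\rho\eta^2}{2b}.$$
Also $g(0)\le0$. If $g'(t)<Ct$ for almost all $t\in(\eta^2,\eta)$, then convexity gives $g(\eta)<C\eta^2(1+\eta^2)/2$. Hence there is a point of differentiability $t\in(\eta^2,\eta)$ with $g'(t)\ge(1-O(\eta))\rho t/b$.

Assign the value $x_i=t$ to this target and pass to the menu $M'$. Its parameters $b'=b-t$ and $\rho'=\rho-g'(t)$ satisfy
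$$\rho'\le\rho\,e^{-(1-O(\eta))t/b}\le\rho\,(b'/b)^{1-O(\eta)}.$$
These inequalities telescope. The process ends with a $(b,\rho)$-menu $M^*$ such that
$$m-k+2\eta\le b<m-k+3\eta,\qquad\rho\le(b/m)^{1-O(\eta)}\le1-k/m+O(\eta).\tag{8}$$

**Step 2: the remaining attacks yield only a $1/\Lambda$ share of the benchmark.** Now let $g(t)=\max_{M^*}(tq_o-y_o)$. This function is convex, with slopes in $[0,\rho]$. It is nonnegative, because $M^*$ contains a point that fits a vector with $x_o=0$.

Let $t_0=\eta L/U$, and let $t\in(t_0,(1+\eta)\eta)$ be a point of differentiability. Complete the values assigned in Step 1 to a vector $\mathbf x$ by setting $x_o=t$ and spreading $b-t$ evenly over the unused ordinary targets.

Fix $\varepsilon>0$. We choose the stakes from the innermost menu outwards. First set $w_o=1$, and give the unused targets a common stake below $\varepsilon$. By Lemma 11(i) and (ii), this stake can be made so small that every maximizer over $M^*$ satisfies
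$$\big|y_o-(tg'(t)-g(t))\big|<\varepsilon.\tag{9}$$
Then restore the removed targets in reverse order, each with a stake sufficiently large compared with all those already chosen. Scaling all stakes does not change the maximizers, so Lemma 11(ii) shows that (9) continues to hold for every maximizer. Thus it holds for $\pi(\theta)$, where $\theta=\theta(\mathbf x,\mathbf w)$.

By (8), the entries of $\mathbf x$ on the removed targets and on $o$ sum to at most $k$. Covering only these targets shows that $v_k\le\varepsilon$, so $x_o^k\ge t-\varepsilon$. For small $\varepsilon$, it follows that $\hat u_k(\theta)\ge U(t-\varepsilon)/\eta\ge L$, and
$$\min\{\hat u_k(\theta),U\}\ge\frac{U(t-\varepsilon)}{\eta(1+\eta)}.$$
The defender's utility is at most $Uy_o/\eta+\eta L\le(U/\eta)(y_o+\eta t)$. Letting $\varepsilon\to0$, competitiveness and (9) give
$$tg'(t)-g(t)\ge\alpha't,\qquad\text{where }\alpha'=\frac{\alpha}{1+\eta}-\eta>0 .$$

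This holds for almost all $t$ in the interval, so $(g(t)/t)'\ge\alpha'/t$ almost everywhere on it. Integrating from $t_0$ gives $g(t)/t\ge\alpha'\ln(t/t_0)$. At a point of differentiability $t>\eta$ in the interval,
$$\rho\ge g'(t)\ge\alpha'+g(t)/t\ge\alpha'\Lambda .$$
Together with (8), this gives $\alpha'\Lambda\le1-k/m+O(\eta)$. For small $\eta$, this contradicts $\alpha>\alpha^*$. ∎

## D Proof of Proposition 9

**Pure policies.** Let $h_i$ be the infimum of the coverages at which the policy induces an attack on $i$. Every target is attacked under some report, as the types $\theta(\mathbf e_i,\mathbf w)$ show. If $\sum_ih_i>1$, no outcome of the policy satisfies (1) for a type $\theta(\mathbf h/\sum_ih_i,\mathbf w)$, which is impossible. So some $h_i\le1/n$.

For small $\eta>0$, take $x_i=1/n+\eta$, put the rest of the resource on one other target, and make $w_i$ very large. IC forces this type's outcome to be an attack on $i$, at coverage at most $x_i$. The ratio is at most $x_i/(1-x_i)$, which tends to $1/(n-1)$ as $\eta\to0$.

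**Policies without IC.** Let $\delta=1/(1+2\log_2n)$. Let $f(\beta)=2\delta\log_2(n\,\hat u(\beta))$, which lies in $[0,1-\delta]$. Given a report $\beta$, the policy plays:

- an SSE on $\beta$, with probability $\delta$;
- zero coverage and a best response of $\beta$, with probability $f(\beta)$;
- $\pi^{\mathrm{pr}}(\beta)$, with the remaining probability.

Shift the payoffs of the true type $\theta$ so that $v=0$. Let $R=\max_ir_i>0$ and $P=u_\theta(\pi^{\mathrm{pr}}(\theta))=\frac12\sum_ix_ir_i\le R/2$.

The truthful report yields $f(\theta)R+(1-\delta-f(\theta))P$. Since $\pi^{\mathrm{pr}}$ is IC, a report $\beta$ yields at most $\delta R+f(\beta)R+(1-\delta-f(\beta))P$. So if $\beta$ is weakly preferred, then $(f(\theta)-f(\beta))(R-P)\le\delta R$, and hence $f(\theta)-f(\beta)\le2\delta$. This means $\hat u(\beta)\ge\hat u(\theta)/2$, so the defender gets at least $\delta\,\hat u(\theta)/2$. ∎

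## E Incentive Compatibility in *General* Stackelberg Games

**Proposition 13.** *Suppose that the leader's payoff matrix is the $n\times n$ identity and that the follower may have any payoff matrix. Then every IC policy has EoP at most $1/n$.*

*Proof.* Fix any report, and let $\bar{\mathbf c}$ be the leader's expected strategy under it. Choose $j$ with $\bar c_j\le1/n$. Consider the follower whose utility against $\mathbf c$ is $-c_j$ for action $j$ and $-c_j-\eta$ for every other action, where $\eta>0$.

Action $j$ is strictly dominant for him, so the leader's SSE utility is 1. The fixed report gives him at least $-1/n-\eta$. By IC, his truthful report has $\mathbb E[c_j]\le1/n+\eta$, and this expectation is the leader's utility. Let $\eta\to0$. ∎
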